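# A short proof of the complexity bounds of the accelerated block-decomposition method for monotone two-player Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Monteiro analyzed an accelerated block-decomposition algorithm for solvable two-player composite Nash equilibrium problems with co-coercive partial gradients and Lipschitz coupling. They obtained a pointwise rate when the game is monotone and the error tolerance is below one, and an ergodic rate and oracle complexity bounds under a stronger convexity-concavity condition. This article gives a short self-contained proof of these results, for the same algorithm, under the same assumptions, and with no loss in the rate constants. Both loops of the algorithm are handled by one identity: the difference of the squared distances from a point to two fixed points is an affine function of that point. No estimate sequences or enlargements of monotone operators are needed. The proof also shows that the correction step of the inner method can be omitted.

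**Keywords:** Nash equilibrium, saddle point, block decomposition, hybrid proximal extragradient, potential function, complexity.

**AMS subject classifications:** 90C60, 90C25, 47H05, 65K10.

## 1 Introduction

Each iteration of Rockafellar's proximal point method [15] solves a regularized copy of a monotone problem. The hybrid proximal-extragradient (HPE) framework of Solodov and Svaiter [16] accepts a solution with small relative error. Its block-decomposition (BD) version, due to Monteiro and Svaiter [11], treats two blocks of variables one after the other. He and Monteiro [5] applied this version to the composite Nash equilibrium (CNE) problem

$$x\in\operatorname{Argmin}\{\Psi_1(\cdot,y)+g_1\},\qquad y\in\operatorname{Argmin}\{\Psi_2(x,\cdot)+g_2\},\tag{1}$$

which is a saddle-point problem when $\Psi_2=-\Psi_1$. A block step for (1) is specified by a smooth convex $\tilde f$, a closed convex $\tilde h$, a center $w_0$, a stepsize $\lambda$ and a tolerance $\sigma_z$. It must produce a triple $(\tilde z,\tilde s,\tilde\varepsilon)$ with

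$$\tilde s\in\partial_{\tilde\varepsilon}\tilde h(\tilde z),\qquad \|\lambda(\nabla\tilde f(\tilde z)+\tilde s)+\tilde z-w_0\|^2+2\lambda\tilde\varepsilon\le\sigma_z^2\|\tilde z-w_0\|^2.\tag{2}$$

The Acc-BD algorithm of [5] computes these triples by an accelerated gradient method.

The main result of [5] is its Theorem 4.1, together with the operation counts in its Corollary 4.2. Assume the smoothness conditions A.1, A.2, A.4 and A.5 of Subsection 2.1, with constants $L_{xy},L_{xx},L_{yy}$. Let $d_0<\infty$ be the initial distance to the set of equilibria, and fix the tolerances. The result then has three parts.

- If the game is monotone and the overall tolerance $\sigma$ is below one, some residual among the first $k$ has norm $\mathcal O(L_{xy}d_0/\sqrt k)$.
- Under the convexity-concavity condition A.3', a $(\rho,\varepsilon)$-Nash equilibrium is found in $\mathcal O(\max\{1,L_{xy}d_0^2/\varepsilon,L_{xy}d_0/\rho\})$ outer iterations.
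- A block step costs $\mathcal O(1+\sqrt\kappa\log\kappa)$ gradient, resolvent and projection evaluations, where $\kappa$ is $1+L_{xx}/L_{xy}$ or $1+L_{yy}/L_{xy}$, according to the block.

The proof in [5] passes through twelve auxiliary statements and imports three more. The imports are Lemma 8 of [12] and Theorems 3.2 and 3.3 of [11], the latter two resting on the HPE complexity theory of [10]. Our proof has four auxiliary statements and uses only textbook convex analysis. There are three sources of savings.

First, each outer iteration is summarized by one affine function. This function majorizes the players' gain from deviating, and it has a telescoping upper bound. Evaluating the sum at an equilibrium and at the average iterate gives both rates. We never have to embed (1) in a maximal monotone inclusion.

Second, the inner method has an explicit potential which decreases by at least a perfect square. This replaces the construction of lower models, the identification of their minimizers, and the induction on their minimum values.

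Third, evaluating this potential at a single point yields (2) directly, without the two intermediate problems of [5].

Section 2 introduces the CNE problem and analyzes the outer loop. Section 3 analyzes the inner loop, and Section 4 states and proves the main theorem. Appendix A, which the main proof does not use, shows that one of the two resolvents in each inner iteration can be dropped.

### 1.1 Previous most related works

The algorithms and the main theorem are those of [5], and we know of no proof of that theorem other than the one given there. Our contribution is a shorter route to it. Several ingredients are known, and each is proved below in the form needed.

Inequality (13), which says that a BD step is an HPE step, is due to [11], as is the ergodic bound for the BD framework with $\sigma=1$. Telescoping the HPE inequality and evaluating it at the average iterate comes from [10]; see also the treatment by Gonçalves, Melo and Monteiro [4]. Lu and Yang [7] give a short proof of ergodic rates for the proximal point method and two splitting methods. The function $N$ below is that of Nikaidô and Isoda [13]. Monotonicity and averaging for games satisfying A.3' appear in Juditsky, Nemirovski and Tauvel [6] and in [5].

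The inner method is a variant of Nesterov's [12], and the cancellation in Lemma 3.1 is the one underlying his analysis. Potential-function proofs of acceleration are surveyed in [1, 2]. The distance term in our potential is twice the Euclidean case of the Fenchel coupling of Mertikopoulos and Sandholm [9]. Inequality (30) is the computation behind Lemma 3.2 of [5].

Recent papers obtain related bounds for other algorithms. Luo, Rodomanov and Stich [8] study a method whose block subproblems are solved concurrently. Podlipnova et al. [14] obtain optimal oracle bounds for smooth strongly convex-strongly concave problems. We make no claim that the bounds for Acc-BD are optimal.

### 1.2 Notation and basic definitions

All spaces are finite-dimensional real inner product spaces, and $\|(x,y)\|^2=\|x\|^2+\|y\|^2$. We write $P_\Omega$ for the projection onto a nonempty closed convex set $\Omega$. For a proper closed convex $h$ and $\varepsilon\ge0$, the relation $s\in\partial_\varepsilon h(z)$ means that $h(u)\ge h(z)+\langle s,u-z\rangle-\varepsilon$ for all $u$. The resolvents of $\partial h:=\partial_0h$ are the maps $(I+t\partial h)^{-1}$ with $t>0$.

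A map $G$ is $L$-co-coercive on $\Omega$ if $\|G(u)-G(u')\|^2\le L\langle G(u)-G(u'),u-u'\rangle$ for all $u,u'\in\Omega$. Such a map is monotone and $L$-Lipschitz. If $G=\nabla f$, integration along a segment gives

$$0\le f(u')-f(u)-\langle\nabla f(u),u'-u\rangle\le\frac L2\|u'-u\|^2\qquad\forall u,u'\in\Omega.\tag{3}$$

Our main notation is

$$\Delta_w(a,b):=\|a-w\|^2-\|b-w\|^2.$$

This quantity is *affine in $w$*, since expanding the squares gives

$$\Delta_w(a,b)=\Delta_{w'}(a,b)+2\langle a-b,w'-w\rangle.\tag{4}$$

Taking $w'=b=P_\Omega(w)$ and using the optimality condition of the projection, we get

$$\Delta_w(a,P_\Omega(w))\ge\|a-P_\Omega(w)\|^2\qquad\forall a\in\Omega.\tag{5}$$

## 2 The BD-HPE framework for CNE problems

Subsection 2.1 gives the assumptions and the notion of approximate equilibrium. Subsection 2.2 proves the rates of the outer loop, for any method of carrying out the block steps.

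### 2.1 The composite Nash equilibrium problem

Let $g_1$ and $g_2$ be proper closed convex functions on $\mathcal X$ and $\mathcal Y$, with domains $X$ and $Y$. For $p=(x,y)$ and $p'=(x',y')$ in $X\times Y$, put

$$g(p):=g_1(x)+g_2(y),\qquad F(p):=(\nabla_x\Psi_1(p),\nabla_y\Psi_2(p)),$$

$$N(p,p'):=\Psi_1(x,y)+\Psi_2(x,y)-\Psi_1(x',y)-\Psi_2(x,y').$$

The following conditions carry the same labels as in [5].

- **A.1** $\Psi_1$ and $\Psi_2$ are differentiable on a closed convex set $\Omega_x\times\Omega_y\supseteq X\times Y$.
- **A.2** For some $L_{xy}>0$ and all $x\in\Omega_x$, the map $\nabla_x\Psi_1(x,\cdot)$ is $L_{xy}$-Lipschitz on $\Omega_y$.
- **A.3** $F$ is monotone on $X\times Y$.
- **A.3'** On $X\times Y$, the function $\Psi_1+\Psi_2$ is convex, and $(x,y)\mapsto\Psi_1(x',y)+\Psi_2(x,y')$ is concave for each $(x',y')\in X\times Y$.
- **A.4** For some $L_{xx}\ge0$ and all $y\in\Omega_y$, the map $\nabla_x\Psi_1(\cdot,y)$ is $L_{xx}$-co-coercive on $\Omega_x$.
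- **A.5** For some $L_{yy}\ge0$ and all $x\in\Omega_x$, the map $\nabla_y\Psi_2(x,\cdot)$ is $L_{yy}$-co-coercive on $\Omega_y$.

Throughout, we assume A.1, A.2, and that (1) has a solution. The next definition is Definition 2.1 of [5], with the $\varepsilon$-subdifferential written out.

**Definition 2.1.** *A pair $(v,\tilde\varepsilon)$ is an NE-residual for $p\in X\times Y$ if*

$$N(p,p')+g(p)-g(p')\le\langle v,p-p'\rangle+\tilde\varepsilon\qquad\forall p'\in X\times Y.\tag{6}$$

*If also $\|v\|\le\rho$ and $\tilde\varepsilon\le\varepsilon$, then $(p,v,\tilde\varepsilon)$ is a $(\rho,\varepsilon)$-Nash equilibrium.*

Taking $p'=p$ shows that (6) forces $\tilde\varepsilon\ge0$.

Suppose that A.3 or A.3' holds. We record three consequences.

First, $\Psi_1(\cdot,y)$ and $\Psi_2(x,\cdot)$ are convex on $X$ and $Y$. Under A.3 their gradients are monotone, and under A.3' each is a convex function minus a concave one. Hence

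$$N(p,p')\le\langle F(p),p-p'\rangle\qquad\forall p,p'\in X\times Y.\tag{7}$$

Second, under A.3' the function $N(\cdot,p')$ is convex, vanishes at $p'$, and has gradient $F(p')$ there. Thus $\langle F(p'),p-p'\rangle\le N(p,p')$, and (7) shows that A.3 holds as well.

Third, a solution $p^*$ of (1) satisfies the first-order condition $\langle F(p^*),p-p^*\rangle+g(p)-g(p^*)\ge0$. By monotonicity,

$$\langle F(p),p-p^*\rangle+g(p)-g(p^*)\ge0\qquad\forall p\in X\times Y.\tag{8}$$

### 2.2 The framework and its convergence rates

We write $p_k=(x_k,y_k)$ and $\tilde p_k=(\tilde x_k,\tilde y_k)$.

**[CNE-BD-HPE] The block-decomposition framework of [5, 11]:**

0) Choose $p_0\in\mathcal X\times\mathcal Y$, $\sigma\in(0,1]$, $\sigma_x,\sigma_y\in[0,\sigma)$ and $\lambda>0$ with

$$\lambda L_{xy}\le\theta:=\frac1\sigma\sqrt{(\sigma^2-\sigma_x^2)(\sigma^2-\sigma_y^2)},\tag{9}$$

and set $k=1$.

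1) With $\hat y_{k-1}:=P_{\Omega_y}(y_{k-1})$, find $\tilde x_k$, $\varepsilon_k^x\ge0$ and $\tilde a_k\in\partial_{\varepsilon_k^x}g_1(\tilde x_k)$ such that

$$\|\lambda(\nabla_x\Psi_1(\tilde x_k,\hat y_{k-1})+\tilde a_k)+\tilde x_k-x_{k-1}\|^2+2\lambda\varepsilon_k^x\le\sigma_x^2\|\tilde x_k-x_{k-1}\|^2.\tag{10}$$

2) Find $\tilde y_k$, $\varepsilon_k^y\ge0$ and $\tilde b_k\in\partial_{\varepsilon_k^y}g_2(\tilde y_k)$ such that

$$\|\lambda(\nabla_y\Psi_2(\tilde x_k,\tilde y_k)+\tilde b_k)+\tilde y_k-y_{k-1}\|^2+2\lambda\varepsilon_k^y\le\sigma_y^2\|\tilde y_k-y_{k-1}\|^2.\tag{11}$$

3) Set $\tilde v_k:=F(\tilde p_k)+(\tilde a_k,\tilde b_k)$, $\tilde\varepsilon_k:=\varepsilon_k^x+\varepsilon_k^y$ and $p_k:=p_{k-1}-\lambda\tilde v_k$. Increase $k$ by one and return to step 1.

**end**

Let $d_0$ be the distance from $p_0$ to the solution set of (1), and define

$$m:=\max\{\sigma_x,\sigma_y\},\qquad\eta:=\frac{2\sigma}{1-m}\left(1+\frac1{1-\sigma_y}\right).\tag{12}$$

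**Lemma 2.2.** *For every $k\ge1$,*

$$\|\tilde p_k-p_k\|^2+2\lambda\tilde\varepsilon_k\le\sigma^2\|\tilde p_k-p_{k-1}\|^2,\tag{13}$$

$$\|\tilde p_k-p_k\|\le\frac\eta2\,\|p_k-p_{k-1}\|.\tag{14}$$

*Proof.* Let $\alpha:=\|\tilde x_k-x_{k-1}\|$ and $\beta:=\|\tilde y_k-y_{k-1}\|$. The vector on the left of (11) is $\tilde y_k-y_k$. By A.2, the vector on the left of (10) differs from $\tilde x_k-x_k$ by at most $\theta\|\tilde y_k-\hat y_{k-1}\|$. This is at most $\theta\beta$, because $\tilde y_k\in\Omega_y$. The triangle inequality in $\mathcal X\times\mathbb R$ therefore gives

$$\|\tilde p_k-p_k\|^2+2\lambda\tilde\varepsilon_k\le(\sigma_x\alpha+\theta\beta)^2+\sigma_y^2\beta^2.\tag{15}$$

The number $\sigma_x\alpha+\theta\beta$ is the inner product of the unit vector $\sigma^{-1}(\sigma_x,\sqrt{\sigma^2-\sigma_x^2})$ with $(\sigma\alpha,\sqrt{\sigma^2-\sigma_y^2}\,\beta)$. Its square is thus at most $\sigma^2\alpha^2+(\sigma^2-\sigma_y^2)\beta^2$, which proves (13).

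Now let $e:=\|\tilde p_k-p_k\|$ and $s:=\|p_k-p_{k-1}\|$. By (15), (11) and the triangle inequality,

$$e\le m\sqrt{\alpha^2+\beta^2}+\theta\beta\le m(e+s)+\theta\beta,\qquad\beta\le\sigma_y\beta+s.$$

Eliminating $\beta$ and using $m,\theta\le\sigma$ gives (14). ∎

**Theorem 2.3.** *For $k\ge1$, define*

$$\tilde p_k^a:=\frac1k\sum_{i=1}^k\tilde p_i,\qquad\tilde v_k^a:=\frac1k\sum_{i=1}^k\tilde v_i,\qquad\tilde\varepsilon_k^a:=\frac1k\sum_{i=1}^k\big[\tilde\varepsilon_i+\langle\tilde v_i,\tilde p_i-\tilde p_k^a\rangle\big].\tag{16}$$

*(a) Under A.3, $(\tilde v_k,\tilde\varepsilon_k)$ is an NE-residual for $\tilde p_k$. If also $\sigma<1$, then some $i\le k$ satisfies*

$$\|\tilde v_i\|\le\frac{d_0}\lambda\sqrt{\frac{1+\sigma}{k(1-\sigma)}},\qquad\tilde\varepsilon_i\le\frac{\sigma^2d_0^2}{2(1-\sigma^2)k\lambda}.$$

*(b) Under A.3', $(\tilde v_k^a,\tilde\varepsilon_k^a)$ is an NE-residual for $\tilde p_k^a$, and*

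$$\|\tilde v_k^a\|\le\frac{2d_0}{k\lambda},\qquad\tilde\varepsilon_k^a\le\frac{2(1+\eta)d_0^2}{k\lambda}.$$

*Proof.* Consider the affine functions $R_i(p):=\langle\tilde v_i,\tilde p_i-p\rangle+\tilde\varepsilon_i$. For $p\in X\times Y$, the inclusions in steps 1 and 2, followed by (7), give

$$R_i(p)\ge\langle F(\tilde p_i),\tilde p_i-p\rangle+g(\tilde p_i)-g(p)\ge N(\tilde p_i,p)+g(\tilde p_i)-g(p).\tag{17}$$

On the other hand, (4) and (13) give

$$\Delta_p(p_{i-1},p_i)=\Delta_{\tilde p_i}(p_{i-1},p_i)+2\lambda\langle\tilde v_i,\tilde p_i-p\rangle\ge2\lambda R_i(p)+(1-\sigma^2)\|\tilde p_i-p_{i-1}\|^2.$$

Summing over $i$, we obtain

$$2\lambda\sum_{i=1}^kR_i(p)+(1-\sigma^2)\sum_{i=1}^k\|\tilde p_i-p_{i-1}\|^2\le\Delta_p(p_0,p_k).\tag{18}$$

If $p^*$ solves (1), then $R_i(p^*)\ge0$ by (17) and (8). So (18) at $p^*$ gives $\|p_k-p^*\|\le\|p_0-p^*\|$ for all $k$, and bounds its own second term by $\|p_0-p^*\|^2$. Taking the infimum over $p^*$ yields

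$$\|p_i-p_l\|\le2d_0\quad\forall i,l\ge0,\qquad(1-\sigma^2)\sum_{i=1}^k\|\tilde p_i-p_{i-1}\|^2\le d_0^2.\tag{19}$$

(a) The residual property is (17). By (19), some $i\le k$ has $\|\tilde p_i-p_{i-1}\|^2\le d_0^2/[k(1-\sigma^2)]$. Both bounds follow, since (13) implies

$$\lambda\|\tilde v_i\|=\|p_i-p_{i-1}\|\le(1+\sigma)\|\tilde p_i-p_{i-1}\|,\qquad2\lambda\tilde\varepsilon_i\le\sigma^2\|\tilde p_i-p_{i-1}\|^2.$$

(b) The average of $R_1(p),\dots,R_k(p)$ is $\langle\tilde v_k^a,\tilde p_k^a-p\rangle+\tilde\varepsilon_k^a$. Since $N(\cdot,p)+g$ is convex, averaging (17) proves the residual property. The bound on $\tilde v_k^a=(p_0-p_k)/(k\lambda)$ follows from (19). Finally, (18) at $\tilde p_k^a$ and (4) give

$$2k\lambda\tilde\varepsilon_k^a\le\Delta_{\tilde p_k^a}(p_0,p_k)=\frac1k\sum_{i=1}^k\big[\Delta_{p_i}(p_0,p_k)+2\langle p_0-p_k,p_i-\tilde p_i\rangle\big]\le4d_0^2+4\eta d_0^2.$$

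The last step uses (19) and $\|p_i-\tilde p_i\|\le\eta d_0$, which follows from (14) and (19). ∎

## 3 An accelerated method for the block subproblems

This section bounds the work needed to satisfy (2). Subsection 3.1 states the inner method and its potential, and Subsection 3.2 derives the iteration count.

Let $\tilde h$ be proper, closed and convex. Let $\nabla\tilde f$ be $\tilde L$-co-coercive on a closed convex set $\Omega\supseteq\operatorname{dom}\tilde h$, where $\tilde L\ge0$. Given $w_0$, $\lambda>0$ and $\sigma_z\in(0,1]$, set

$$f:=\lambda\tilde f+\tfrac12\|\cdot-w_0\|^2,\qquad h:=\lambda\tilde h,\qquad\phi:=f+h,\qquad L:=\lambda\tilde L+1.$$

Applying (3) to $\tilde f$ shows that

$$\tfrac12\|u'-u\|^2\le f(u')-f(u)-\langle\nabla f(u),u'-u\rangle\le\tfrac L2\|u'-u\|^2\qquad\forall u,u'\in\Omega.\tag{20}$$

### 3.1 The method and its potential

The following is Algorithm 1 of [5], with the constants $L$ and $\mu=1$ used there for the block subproblems.

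**Algorithm 1:**

0) Set $A_0=0$, $B_0=1$, $z_0=u_0=P_\Omega(w_0)$ and $j=1$.

1) Determine $t_j>0$, $A_j$ and $B_j$ from

$$A_j=A_{j-1}+t_j,\qquad B_j=1+A_j,\qquad Lt_j^2=2A_jB_{j-1},\tag{21}$$

and compute

$$\begin{aligned}
\tilde u_j&:=(A_{j-1}z_{j-1}+t_ju_{j-1})/A_j,\\
z_j&:=(I+L^{-1}\partial h)^{-1}\big(\tilde u_j-L^{-1}\nabla f(\tilde u_j)\big),\\
q_j&:=L(\tilde u_j-z_j)+\nabla f(z_j)-\nabla f(\tilde u_j),\\
w_j&:=\big(B_{j-1}w_{j-1}+t_j(z_j-q_j)\big)/B_j,\qquad u_j:=P_\Omega(w_j).
\end{aligned}$$

2) (Correction step.) Compute

$$\begin{aligned}
r_j&:=(w_0-u_j)/A_j,&\varepsilon_j&:=\Delta_{z_j}(w_0,u_j)/(2A_j),\\
\hat z_j&:=(I+L^{-1}\partial h)^{-1}\big(z_j-L^{-1}(\nabla f(z_j)-r_j)\big),\qquad&v_j&:=r_j+L(z_j-\hat z_j).
\end{aligned}$$

3) Increase $j$ by one and return to step 1.

**end**

For $j\ge1$ we have $z_j\in\operatorname{dom}h$ and $\tilde u_j\in\Omega$. We need two properties of $q_j$.

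First, the definition of $z_j$ gives $q_j-\nabla f(z_j)\in\partial h(z_j)$. Hence, by (20),

$$\phi(z_j)-\phi(u)\le\langle q_j,z_j-u\rangle-\tfrac12\|u-z_j\|^2\qquad\forall u\in\operatorname{dom}h.\tag{22}$$

Second, let $b:=\tilde u_j-z_j$ and $c:=\lambda[\nabla\tilde f(\tilde u_j)-\nabla\tilde f(z_j)]$, so that $q_j=\lambda\tilde Lb-c$. Lipschitz continuity of $\nabla\tilde f$ gives $\langle q_j,b\rangle\ge0$, and co-coercivity gives $\langle q_j,c\rangle\ge0$. Since $Lb=q_j+b+c$,

$$L\langle q_j,\tilde u_j-z_j\rangle\ge\|q_j\|^2.\tag{23}$$

For $u\in\operatorname{dom}h$, define the potential

$$E_j(u):=2A_j[\phi(z_j)-\phi(u)]+B_j\Delta_{w_j}(u,u_j).$$

Terms multiplied by $A_0$ are taken to be zero.

**Lemma 3.1.** *For all $u\in\operatorname{dom}h$ and $j\ge1$,*

$$E_j(u)\le E_{j-1}(u)-\frac1{B_{j-1}}\|t_jq_j+B_{j-1}(u_j-u_{j-1})\|^2.\tag{24}$$

*Consequently, for all $j\ge0$,*

$$2A_j[\phi(z_j)-\phi(u)]+B_j\|u-u_j\|^2\le E_j(u)\le\|u-w_0\|^2.\tag{25}$$

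*Proof.* The point $w_j$ is a convex combination of $w_{j-1}$ and $z_j-q_j$. So (4) and (5) give

$$\begin{aligned}
B_j\Delta_{w_j}(u,u_j)&=B_{j-1}\big[\Delta_{w_{j-1}}(u,u_{j-1})-\Delta_{w_{j-1}}(u_j,u_{j-1})\big]+t_j\big[\Delta_{z_j}(u,u_j)+2\langle q_j,u-u_j\rangle\big]\\
&\le B_{j-1}\Delta_{w_{j-1}}(u,u_{j-1})-B_{j-1}\|u_j-u_{j-1}\|^2+t_j\|u-z_j\|^2+2t_j\langle q_j,u-u_j\rangle.
\end{aligned}\tag{26}$$

Next, add (22) at $u$, with weight $2t_j$, to (22) at $z_{j-1}$, with weight $2A_{j-1}$. Drop the quadratic term of the latter inequality, which is absent altogether when $j=1$. Since $A_{j-1}z_{j-1}=A_j\tilde u_j-t_ju_{j-1}$, the result is

$$\begin{aligned}
&2A_j[\phi(z_j)-\phi(u)]-2A_{j-1}[\phi(z_{j-1})-\phi(u)]\\
&\qquad\le-2A_j\langle q_j,\tilde u_j-z_j\rangle+2t_j\langle q_j,u_{j-1}-u\rangle-t_j\|u-z_j\|^2.
\end{aligned}\tag{27}$$

By (23) and (21), the first term on the right is at most $-t_j^2\|q_j\|^2/B_{j-1}$. Adding (26) and (27), we get

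$$E_j(u)-E_{j-1}(u)\le-\frac{t_j^2}{B_{j-1}}\|q_j\|^2-2t_j\langle q_j,u_j-u_{j-1}\rangle-B_{j-1}\|u_j-u_{j-1}\|^2,$$

which is (24). Then (25) follows from (5) and $E_0(u)\le\|u-w_0\|^2$. ∎

### 3.2 Iteration-complexity of a block step

Define

$$J(L,\sigma_z):=1+\big\lceil2\sqrt L\,\log_2(3L/\sigma_z)\big\rceil.$$

By (21), $A_1=2/L$ and $Lt_j^2\ge A_{j-1}^2$. Since $1+t\ge2^t$ on $[0,1]$, we get $A_j\ge(1+L^{-1/2})A_{j-1}\ge2^{1/\sqrt L}A_{j-1}$. Therefore

$$A_j\ge18L/\sigma_z^2\qquad\forall j\ge J(L,\sigma_z).\tag{28}$$

**Proposition 3.2.** *For every $j\ge1$, we have $\varepsilon_j\ge0$, and the triple*

$$(\tilde z,\tilde s,\tilde\varepsilon):=\left(z_j,\ \frac{v_j-\nabla f(z_j)}\lambda,\ \frac{\varepsilon_j}\lambda\right)\tag{29}$$

*satisfies the inclusion in (2). For $j\ge J(L,\sigma_z)$, it also satisfies the inequality in (2).*

*Proof.* By the definition of $\hat z_j$, the vector $s:=v_j-\nabla f(z_j)$ lies in $\partial h(\hat z_j)$. Hence $s\in\partial_eh(z_j)$, where

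$$e:=h(z_j)-h(\hat z_j)-\langle s,z_j-\hat z_j\rangle\ge0.$$

We bound $\phi(z_j)-\phi(\hat z_j)$ from both sides. The upper inequality in (20) gives

$$\begin{aligned}
\phi(z_j)-\phi(\hat z_j)&\ge e+\langle v_j,z_j-\hat z_j\rangle-\frac L2\|z_j-\hat z_j\|^2\\
&=e+\langle r_j,z_j-\hat z_j\rangle+\frac{\|v_j-r_j\|^2}{2L}.
\end{aligned}\tag{30}$$

On the other hand, (25) at $u=\hat z_j$, together with $B_j\ge1$ and (4), gives

$$\phi(z_j)-\phi(\hat z_j)\le\frac{\Delta_{\hat z_j}(w_0,u_j)}{2A_j}=\varepsilon_j+\langle r_j,z_j-\hat z_j\rangle.$$

Comparing the two, we obtain

$$e+\frac{\|v_j-r_j\|^2}{2L}\le\varepsilon_j.\tag{31}$$

Thus $\varepsilon_j\ge0$ and $s\in\partial_{\varepsilon_j}h(z_j)$. Dividing by $\lambda$ gives the inclusion in (2).

Let $D:=\|z_j-w_0\|$. From $0\le2A_j\varepsilon_j=D^2-\|z_j-u_j\|^2$ we get $2\varepsilon_j\le D^2/A_j$ and $\|r_j\|\le2D/A_j$. By (31), the left side of the inequality in (2) is

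$$\|v_j\|^2+2\varepsilon_j\le2\|r_j\|^2+2\|v_j-r_j\|^2+2\varepsilon_j\le\left(\frac8{A_j}+2L+1\right)\frac{D^2}{A_j}.$$

For $j\ge J(L,\sigma_z)$, (28) shows that this is at most $4LD^2/A_j\le\sigma_z^2D^2$. ∎

## 4 The accelerated BD algorithm for the CNE problem

We now combine the two loops.

**[Acc-BD] The accelerated BD-HPE algorithm of [5]:**

0) Choose $p_0$, $\sigma\in(0,1]$ and $\sigma_x,\sigma_y\in(0,\sigma)$. Set $\lambda=\theta/L_{xy}$, with $\theta$ as in (9), and $k=1$.

1) With $\hat y_{k-1}=P_{\Omega_y}(y_{k-1})$, run Algorithm 1 on

$$(\tilde f,\tilde h,\Omega,\tilde L,w_0,\sigma_z)=(\Psi_1(\cdot,\hat y_{k-1}),g_1,\Omega_x,L_{xx},x_{k-1},\sigma_x)$$

until the triple (29) satisfies the inequality in (2). Call this triple $(\tilde x_k,\tilde a_k,\varepsilon_k^x)$.

2) Obtain $(\tilde y_k,\tilde b_k,\varepsilon_k^y)$ in the same way from

$$(\tilde f,\tilde h,\Omega,\tilde L,w_0,\sigma_z)=(\Psi_2(\tilde x_k,\cdot),g_2,\Omega_y,L_{yy},y_{k-1},\sigma_y).$$

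3) Compute $\tilde v_k$, $\tilde\varepsilon_k$ and $p_k$ as in step 3 of the CNE-BD-HPE framework. Increase $k$ by one and return to step 1.

**end**

**Theorem 4.1** (He and Monteiro [5]). *Suppose that (1) has a solution and that A.1, A.2, A.4 and A.5 hold. Then Acc-BD is well defined and is an instance of the CNE-BD-HPE framework. With the notation of (9), (12) and (16), the following hold for every $k\ge1$.*

*(a) Under A.3, $(\tilde v_k,\tilde\varepsilon_k)$ is an NE-residual for $\tilde p_k$. If also $\sigma<1$, then some $i\le k$ satisfies*

$$\|\tilde v_i\|\le\frac{L_{xy}d_0}\theta\sqrt{\frac{1+\sigma}{k(1-\sigma)}},\qquad\tilde\varepsilon_i\le\frac{L_{xy}\sigma^2d_0^2}{2k(1-\sigma^2)\theta}.$$

*(b) Under A.3', $(\tilde v_k^a,\tilde\varepsilon_k^a)$ is an NE-residual for $\tilde p_k^a$, and*

$$\|\tilde v_k^a\|\le\frac{2L_{xy}d_0}{k\theta},\qquad\tilde\varepsilon_k^a\le\frac{2L_{xy}d_0^2}{k\theta}(1+\eta).$$

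*Proof.* Since $\hat y_{k-1}\in\Omega_y$ and $\tilde x_k\in\Omega_x$, conditions A.4 and A.5 put both calls to Algorithm 1 in the setting of Section 3. By Proposition 3.2, the calls terminate with the triples required in steps 1 and 2 of the framework. Now apply Theorem 2.3 with $\lambda=\theta/L_{xy}$. ∎

As in [5], the $\mathcal O$-bounds below treat the reciprocals of $\sigma_x$, $\sigma_y$, $\sigma^2-\sigma_x^2$ and $\sigma^2-\sigma_y^2$ as $\mathcal O(1)$. An *$x$-evaluation* is an evaluation of $\nabla_x\Psi_1$, of a resolvent of $\partial g_1$, or of $P_{\Omega_x}$. A *$y$-evaluation* is defined likewise with $\nabla_y\Psi_2$, $\partial g_2$ and $P_{\Omega_y}$.

**Corollary 4.2** (He and Monteiro [5]). *Under the hypotheses of Theorem 4.1, let $\kappa_x:=1+L_{xx}/L_{xy}$ and $\kappa_y:=1+L_{yy}/L_{xy}$. Each iteration of Acc-BD uses $\mathcal O(1+\sqrt{\kappa_x}\log\kappa_x)$ $x$-evaluations. If A.3' holds, then for all $\rho,\varepsilon>0$ the algorithm finds a $(\rho,\varepsilon)$-Nash equilibrium within*

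$$\mathcal O\left(\big[1+\sqrt{\kappa_x}\log\kappa_x\big]\max\left\{1,\frac{L_{xy}d_0^2}\varepsilon,\frac{L_{xy}d_0}\rho\right\}\right)\tag{32}$$

*$x$-evaluations. Both bounds hold for $y$-evaluations with $\kappa_y$ in place of $\kappa_x$.*

*Proof.* Since $\theta\le1$, the call in step 1 has $L\le\kappa_x$. By Proposition 3.2, it stops within $J(\kappa_x,\sigma_x)=\mathcal O(1+\sqrt{\kappa_x}\log\kappa_x)$ iterations. Each uses two gradients, two resolvents and one projection. Step 2 is analogous, and the rest of an outer iteration uses $\mathcal O(1)$ evaluations.

By Theorem 4.1(b), the averaged triple is a $(\rho,\varepsilon)$-Nash equilibrium for every integer $k\ge1$ with

$$k\ge\frac{2L_{xy}}\theta\max\left\{\frac{(1+\eta)d_0^2}\varepsilon,\frac{d_0}\rho\right\}.$$

Finally, $\theta\ge\sigma^2-m^2$ and $1-m\ge(\sigma^2-m^2)/2$, so $1/\theta$ and $\eta$ are $\mathcal O(1)$. ∎

We close by comparing these statements with those in [5]. First, the bounds in Theorem 4.1(a) are identical to the ones there, which have zero denominators when $\sigma=1$. Second, part (b) includes $\sigma=1$, and [5] states it with $\eta$ replaced by

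$$\bar\eta=\frac{2\sqrt2\,\sigma}{1-m}\left(1+\frac1{(1-\sigma_y)^2}\right)^{1/2}.$$

Since $1+t\le\sqrt{2(1+t^2)}$, we have $\eta\le\bar\eta$. Third, the entry $1$ in the maximum in (32) accounts for rounding the number of outer iterations up to a positive integer, which [5] leaves implicit.

## A A remark about the correction step

Small residuals are often extracted from an accelerated method by an extra resolvent evaluation, as in step 2 of Algorithm 1 or in [3, Subsection 6.1]. The square in (24) shows that the vector $q_j$, which is already available, suffices here.

**Proposition A.1.** *In the setting of Section 3, the triple $(z_j,(q_j-\nabla f(z_j))/\lambda,0)$ satisfies (2) for every $j\ge J(L,\sigma_z)$.*

*Proof.* The inclusion was noted before (22), so it remains to show that $\|q_j\|\le\sigma_z\|z_j-w_0\|$. Let $u^*$ minimize the closed $1$-strongly convex function $\phi$, and put $D_*:=\|u^*-w_0\|$.

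By (25), $B_i\|u^*-u_i\|^2\le E_i(u^*)\le D_*^2$ for all $i\ge0$. Together with (24), this gives

$$B_{j-1}\|u_j-u_{j-1}\|\le2\sqrt{B_{j-1}}\,D_*,\qquad\|t_jq_j+B_{j-1}(u_j-u_{j-1})\|\le\sqrt{B_{j-1}}\,D_*.$$

Hence, by (21) and (28),

$$\|q_j\|\le\frac{3\sqrt{B_{j-1}}\,D_*}{t_j}=3D_*\sqrt{\frac L{2A_j}}\le\frac{\sigma_zD_*}2.$$

Combining (22) at $u^*$ with $\phi(z_j)-\phi(u^*)\ge\frac12\|z_j-u^*\|^2$ gives $\|z_j-u^*\|\le\|q_j\|\le D_*/2$. Thus $D_*\le2\|z_j-w_0\|$, and the claim follows. ∎

Theorem 4.1 and Corollary 4.2 therefore remain valid if step 2 of Algorithm 1 is deleted and this triple replaces (29). The resulting method uses one resolvent per inner iteration, and its pointwise residuals have $\tilde\varepsilon_k=0$.
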